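\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\enc}[3]{{#1}\stackrel{#3}{\mapsto}{#2}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Dense Quantum Coding and the Cost of Protecting Every Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study encodings of $m$ bits into $n$ qubits from which any one bit of any
input can be recovered with probability at least $p$, where $1/2<p<1$ is
fixed and no randomness or entanglement is shared. Nayak proved that
$n\ge(1-H(p))m$. We show that
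$n\ge(1-H(p))m+\log m-O(\log\log m)$. It follows that quantum encodings are
longer, by at least $(\frac12-o(1))\log m$, than the best classical encodings
with shared randomness. We also give classical encodings of length
$(1-H(p))m+\frac32\log m+O(1)$. The coefficient of $\log m$ thus lies between
$1$ and $3/2$; we do not determine it. The lower bound comes from a tradeoff
between the length of an encoding and the variance of its success
probabilities. This tradeoff is tight to within $O(\log\log m)$ qubits
whenever the permitted variance is between $m^{-1/2}$ and $1$.
\end{abstract}

\section{Introduction}

By Holevo's theorem~\cite{ho}, a measurement of $n$ qubits reveals at most $n$
bits of information. A receiver who wants just one bit of a long string seems
to be better placed, since he may choose his measurement according to the bit
he wants. Ambainis, Nayak, Ta-Shma and Vazirani~\cite{antv} formalized this
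task and asked how many qubits it requires.

\begin{definition}
An \emph{encoding} of $m$ bits into $n$ qubits consists of an $n$-qubit
density matrix $\rho_x$ for each $m$-bit string $x$, and a two-outcome
measurement for each index $i$. Let $p(x,i)$ be the probability that the $i$th
measurement returns $x_i$ on $\rho_x$. The encoding is an $\enc{m}{n}{p}$
\emph{random access encoding} if $p(x,i)\ge p$ for all $x$ and $i$. It is
\emph{classical} if all states and measurement operators are diagonal.
\end{definition}

Both parties may use private randomness and ancillas, but they share nothing
in advance. Throughout, $p\in(1/2,1)$ is fixed, $m$ is sufficiently large, and
implied constants depend only on $p$. We write $\log$ for the logarithm to
base $2$ and $H$ for the binary entropy function.

The main theorem of~\cite{antv} is that $n=\Omega(m/\log m)$.
Nayak~\cite{na} strengthened it to $n\ge(1-H(p))m$, while the classical
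construction in~\cite{antv} has length $(1-H(p))m+7\log m$. To our knowledge,
Nayak's bound has remained the best in the literature for constant $p$;
see~\cite{ko} for a recent account. Sharper bounds are known for very few
qubits~\cite{ms} and for $n\ge m-2$~\cite{tj}.

More is also known when $p=\frac12+\epsilon$ is close to $1/2$. Hopkins,
Raghavendra and Shetty~\cite{hrs} used the guarantee on \emph{every} index to
prove $n\ge\log(1/\epsilon^2)+\Omega(\epsilon^2m)$, for
$\epsilon\gg m^{-1/2}$, for classical and pure-state encodings. They related
the mixed-state case to the Matrix Spencer conjecture, proofs of which have
since appeared~\cite{as,ka}. Liu~\cite{li} found the asymptotically optimal
classical bias when $n\sim\alpha\log m$ with $\alpha>1$. None of these results
improves on $(1-H(p))m$ for constant $p$. Our main result does.

\begin{theorem}
\label{thm-main}
For fixed $p\in(1/2,1)$, every $\enc{m}{n}{p}$ quantum encoding has
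$$ n\;\ge\;(1-H(p))m+\log m-O(\log\log m). $$
\end{theorem}

Half of the term $\log m$ has a familiar classical counterpart: lossy
compression of a random string needs about $\frac12\log m$ bits beyond the
rate-distortion bound~\cite{zyw,kv}. The other half is the price of making
errors equally unlikely in all positions. The next theorem separates the two.

\begin{theorem}
\label{thm-tradeoff}
Fix $p\in(1/2,1)$ and let $0\le v\le1$. Suppose that, for uniformly random $x$
and $i$, the success probability $p(x,i)$ of a quantum encoding has mean at
least $p$ and variance at most $v$. Then
$$ n\;\ge\;(1-H(p))m+\frac12\log m+\log\frac{1}{v+m^{-1/2}}-O(\log\log m). $$
For every $v\in[m^{-1/2},1]$, there is a classical encoding that meets these
requirements and attains the bound to within $O(\log\log m)$.
\end{theorem}

We also shorten the classical encodings of~\cite{antv}. Call a classical
$\enc{m}{n}{p}$ encoding a \emph{covering encoding} if, for each $x$ and each
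message that may be sent on input $x$, the expected number of bits of $x$
decoded correctly from that message is at least $pm$. The construction
in~\cite{antv} is of this kind, and for this class we find the coefficient of
$\log m$ exactly.

\begin{theorem}
\label{thm-classical}
Fix $p\in(1/2,1)$. There is a classical $\enc{m}{n}{p}$ covering encoding with
$n\le(1-H(p))m+\frac32\log m+O(1)$. Every classical $\enc{m}{n}{p}$ covering
encoding has $n\ge(1-H(p))m+\frac32\log m-\log\log m-O(1)$.
\end{theorem}

For unrestricted encodings, a gap of about $\frac12\log m$ remains between
Theorems~\ref{thm-main} and~\ref{thm-classical}. The lower bound is
nevertheless strong enough to show that quantum messages cannot replace shared
randomness. We close the paper with this application.

\begin{corollary}
\label{cor-shared}
Fix $p\in(1/2,1)$, and require success probability at least $p$ for every $x$
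and $i$. With unlimited shared randomness,
$(1-H(p))m+\frac12\log m+O(\log\log m)$ classical bits suffice. With only
$\ell$ shared random bits, or $\ell$ EPR pairs, the message must have at least
$(1-H(p))m+\log m-\ell-O(\log\log m)$ qubits.
\end{corollary}

\section{The classical upper bounds}
\label{sec-upper}

Both constructions use a random list of words, as is usual in source coding.
Liu~\cite{li} analyses the convex hull of such a list at logarithmic message
length.

Let $k=\lfloor(1-p)m\rfloor-1$. By Stirling's formula,
$\binom mk=\Theta(2^{H(p)m}/\sqrt m)$. Given a positive integer $N$, choose
$\lceil 2N2^m/\binom mk\rceil$ words independently and uniformly from
$\{0,1\}^m$. A message is the index of a word, and the receiver outputs the
requested bit of that word. The length is
\begin{equation}
\label{eq-length}
n=(1-H(p))m+\tfrac12\log m+\log N+O(1).
\end{equation}
An index is a \emph{candidate} for $x$ if its word is at Hamming distance
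exactly $k$ from $x$. Call $x$ \emph{bad} if it has fewer than $N$ candidates.
The expected number of candidates is at least $2N$, so by the Chernoff bound a
given $x$ is bad with probability at most $e^{-N/4}$. Conditioned on the set
of candidates, their error patterns are independent uniform vectors of weight
$k$ in $\{0,1\}^m$.

The first lemma gives the upper bound in Theorem~\ref{thm-tradeoff}.

\begin{lemma}
\label{lem-upper-var}
For $m^{-1/2}\le v\le1$ there is a classical encoding whose success
probabilities have mean at least $p$ and variance at most $v$, with
$n\le(1-H(p))m+\frac12\log m+\log(1/v+\log m)+O(1)$.
\end{lemma}

\begin{proof}
Take $N=\lceil2/v+8\ln m\rceil$. If $x$ is bad, send any index. Otherwise send
one of its first $N$ candidates, chosen uniformly. Put
$p'=1-k/m\ge p+1/m$. Let $b$ be the fraction of bad strings and let
$U=\E_{x,i}(p(x,i)-p')^2$.

Conditioned on $x$ not being bad, $p(x,i)$ is an average of $N$ independent
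Bernoulli variables of mean $p'$. Over the choice of the list we therefore
have $\E b\le m^{-2}$ and $\E U\le1/(4N)+m^{-2}\le v/4$. By Markov's
inequality some list has both $b\le1/m$ and $U\le v$. For this list the mean
is at least $p'(1-b)\ge p$, and the variance is at most $U$.
\end{proof}

To make all the success probabilities equal, we weight the candidates
unevenly. We need two standard facts.

\begin{fact}[{\cite[Theorem 4]{hoe}}]
\label{fact-hoeffding}
For a continuous convex function of the sum of $k$ samples from a finite
population of reals, the expectation without replacement is at most the
expectation with replacement.
\end{fact}

\begin{fact}[\cite{behw}]
\label{fact-net}
Consider a family of sets of VC dimension at most $m$ in a finite probability
space, and let $0<c,\eta<1$. There is an absolute constant $C$ such that
$N\ge Cc^{-1}(m\log(2/c)+\log(1/\eta))$ independent samples meet every member
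of the family of probability at least $c$, except with probability $\eta$.
\end{fact}

\begin{lemma}
\label{lem-upper-worst}
There is a classical $\enc{m}{n}{p}$ covering encoding with
$n\le(1-H(p))m+\frac32\log m+O(1)$.
\end{lemma}

\begin{proof}
Let $z=(k/m,\ldots,k/m)$, and let $y$ be a uniform vector of weight $k$. We
first show that each set $\{y:\langle w,y-z\rangle\le0\}$, with
$w\in\mathbb R^m$, has probability at least a constant $c>0$.

Since $y-z$ is orthogonal to the all-ones vector, we may assume
$\sum_iw_i=0$. The case $w=0$ is trivial, so let $\sum_iw_i^2=1$. Then
$Y=\langle w,y-z\rangle=\langle w,y\rangle$ satisfies
$$ \E Y=0,\qquad \E Y^2=\frac{k(m-k)}{m(m-1)},\qquad
\E Y^4\le\frac km\sum_iw_i^4+\frac{3k^2}{m^2}\le4, $$
the last by Fact~\ref{fact-hoeffding}. The H\"older and Cauchy--Schwarz
inequalities give
$$ \frac{(\E Y^2)^3}{\E Y^4}\le(\E|Y|)^2=4\bigl(\E\max(-Y,0)\bigr)^2
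\le4\,\E Y^2\cdot\Pr[Y\le0]. $$
Hence $\Pr[Y\le0]\ge(\E Y^2)^2/16\ge c$.

These sets form a family of VC dimension at most $m$. Take $N$ to be a large
constant times $m$ and apply Fact~\ref{fact-net} with $\eta=4^{-m}$. For a
given $x$, except with probability $2\cdot4^{-m}$, the error patterns of its
candidates meet every set in the family. Some list has this property for all
$x$ at once. No hyperplane then strictly separates $z$ from the error patterns
of $x$, so $z$ is a convex combination of them. Send each candidate with its
coefficient in this combination. Every bit is decoded correctly with
probability $1-k/m\ge p$, every word sent agrees with $x$ in $m-k\ge pm$
places, and the length is given by~(\ref{eq-length}).
\end{proof}

\section{The quantum lower bound}

This section proves Theorem~\ref{thm-main} and the lower bound in
Theorem~\ref{thm-tradeoff}. We first show that the excess of $n$ over Nayak's
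bound must pay for the entropy of the states $\rho_x$, and for about
$\frac12\log m$ qubits besides. The main task is then to find another
$\frac12\log m$ bits of entropy.

The idea is easiest to see classically. Suppose the sender chooses uniformly
among $N$ messages, whose errors average to the same value in every position.
Then the errors of two \emph{distinct} messages have covariance of order
$-1/N$. We show that in a nearly optimal encoding this covariance is at least
$-O(\sqrt{(\log m)/m})$, so $N$ must be nearly $\sqrt m$.

For quantum states, the antisymmetric subspace takes the place of pairs of
distinct messages. There is a further difficulty: the states may be pure, and
have no entropy at all. We overcome it by showing that the entropy appears
once $O(\log\log m)$ random input bits have been flipped.

\subsection{Technical preliminaries}

From now on strings lie in $\{\pm1\}^m$, and $x^i$ is $x$ with its $i$th sign
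reversed. Expectations are over uniform $x$ and $i$ unless stated otherwise.
We write $z_+=\max(z,0)$, $\norm{\cdot}_2$ for the Hilbert--Schmidt norm, and
$S$ for entropy, taken with natural logarithms. We use strong subadditivity,
data processing, and the Gibbs inequality
$S(\rho)+\tr\rho B\le\ln\tr e^B$ for Hermitian $B$.

Let $d=2^n$. The $i$th measurement has operators $(I\pm A_i)/2$, where $A_i$
is a Hermitian $d\times d$ matrix of norm at most $1$. These matrices stay
fixed, while the states will vary. Put $G_x=\sum_ix_iA_i$. An \emph{ensemble}
is a family $\rho=(\rho_x)$ of $d\times d$ density matrices. Its \emph{bias}
$\delta$ and \emph{spread} $\sigma$ are
$$ \delta=\E\,x_i\tr\rho_xA_i=\frac1m\E\tr\rho_xG_x,\qquad
\sigma=\E(\tr\rho_xA_i-\delta x_i)^2. $$
The success probabilities thus have mean $(1+\delta)/2$ and variance
$\sigma/4$. Define
$$ \kappa(u)=\frac{1+u}2\ln(1+u)+\frac{1-u}2\ln(1-u),\qquad
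r(u)=\ln d-m\kappa(u). $$
The function $\kappa$ is convex and $\kappa'=\artanh$. For a given $\delta$ we
write $\theta=\artanh\delta$, so that
$\kappa(\delta)=\theta\delta-\ln\cosh\theta$. Set $\delta_0=2p-1$. Our aim is
to bound from below
$$ r(\delta_0)=\bigl(n-(1-H(p))m\bigr)\ln2. $$

For $t\ge0$, let $\rho^t_x$ be the average of $\rho_y$, where $y$ is obtained
by reversing each sign of $x$ independently with probability
$(1-e^{-t})/2$. This averaging is a self-adjoint contraction on $L^2$ of the
cube, and it maps the function $x_i$ to $e^{-t}x_i$. Hence $\rho^t$ has bias
$e^{-t}\delta$ and spread at most $\sigma$. Moreover,
\begin{equation}
\label{eq-heat}
\frac{d}{dt}\rho^t_x=\frac12\sum_i(\rho^t_{x^i}-\rho^t_x).
\end{equation}

The following lemma puts both theorems in the same form. Its convexity
argument is known; see~\cite{ko,li}.

\begin{lemma}
\label{lem-exact}
Under the hypothesis of Theorem~\ref{thm-main} there is an ensemble of bias
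$\delta_0$ and spread $0$. Under that of Theorem~\ref{thm-tradeoff} there is
one of bias $\delta_0$ and spread at most $4v$.
\end{lemma}

\begin{proof}
The vectors $(\tr\rho A_1,\ldots,\tr\rho A_m)$, as $\rho$ ranges over all
density matrices, form a compact convex set. Given $w\in\mathbb R^m$, choose
$x$ with $w_ix_i=|w_i|$ for all $i$. For an $\enc{m}{n}{p}$ encoding,
$\sum_iw_i\tr\rho_xA_i\ge\delta_0\sum_i|w_i|$. By the separation theorem the
set contains $[-\delta_0,\delta_0]^m$, and in particular each point
$\delta_0x$. This proves the first statement. For the second, replace $\rho$
by $\rho^t$, with $t$ chosen to make the bias equal to $\delta_0$.
\end{proof}

\subsection{Counting large eigenvalues}

We compare $G_x$ with a sum of scalar signs. Using truncated powers in place
of exponentials to sharpen a tail bound goes back to Eaton and Pinelis
(see~\cite{pi}). The estimate of a divided difference below also underlies
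the mean value trace inequality of Mackey et al.~\cite{ma}.

\begin{lemma}
\label{lem-compare}
If $f\in C^2(\mathbb R)$ and $f''$ is nonnegative and convex, then
$\E\tr f(G_x)\le d\,\E f(x_1+\cdots+x_m)$.
\end{lemma}

\begin{proof}
It suffices to show that, for Hermitian $A,B$ with $\norm A\le1$,
\begin{equation}
\label{eq-onestep}
\tr f(B+A)+\tr f(B-A)\le\tr f(B+I)+\tr f(B-I),
\end{equation}
for then we may replace $A_1,\ldots,A_m$ by $I$ one at a time.

Let $P=(I+A)/2$ and $g(s,t)=\tr f(B-I+sP+t(I-P))$. Work in an eigenbasis of
the argument of $f$, with eigenvalues $\lambda_j$. Let $c_{jl}$ be the average
of $f''$ between $\lambda_j$ and $\lambda_l$. Convexity of $f''$ gives
$c_{jl}\le(f''(\lambda_j)+f''(\lambda_l))/2$. By the Daleckii--Krein
formula~\cite[Theorem V.3.3]{bh},
$$ \partial_s\partial_tg=\sum_jf''(\lambda_j)P_{jj}-\sum_{j,l}c_{jl}|P_{jl}|^2
\ge\sum_jf''(\lambda_j)(P-P^2)_{jj}\ge0. $$
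Integrating over $[0,2]^2$ yields $g(2,0)+g(0,2)\le g(2,2)+g(0,0)$, which
is~(\ref{eq-onestep}).
\end{proof}

For $0\le\delta<1$, the choice $f(z)=e^{\theta(z-\delta m)}$ gives
\begin{equation}
\label{eq-exp}
\E\tr e^{\theta(G_x-\delta m)}\le e^{r(\delta)}.
\end{equation}
Since $(\lambda_{\max}(B))_+\le\ln(1+\tr e^B)$, Jensen's inequality then shows
that, for $0<\delta<1$,
\begin{equation}
\label{eq-top}
\E(\lambda_{\max}(G_x)-\delta m)_+\le\theta^{-1}\ln(1+e^{r(\delta)}).
\end{equation}
The first part of the next lemma is Nayak's bound~\cite{na}.

\begin{lemma}
\label{lem-basic}
An ensemble of bias $\delta\in[0,1)$ satisfies $\E S(\rho_x)\le r(\delta)$; in
particular $r(\delta)\ge0$. If $\delta>0$, it also satisfies
$\E\tr\rho_x|G_x-\delta m|\le2(r(\delta)+1)/\theta$.
\end{lemma}

\begin{proof}
We have $\E\tr\rho_x(G_x-\delta m)=0$. The first statement follows from the
Gibbs inequality with $B=\theta(G_x-\delta m)$, Jensen's inequality
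and~(\ref{eq-exp}). For the second, the left side equals
$2\E\tr\rho_x(G_x-\delta m)_+$, and we apply~(\ref{eq-top}).
\end{proof}

\begin{lemma}
\label{lem-count}
Let $\delta\in[\delta_0/2,\delta_0]$. For every real $a$, the expected number
of eigenvalues of $G_x$ that are at least $\delta m+a$ is
$O(e^{r(\delta)-\theta a}/\sqrt m)$, uniformly in $a$ and $\delta$.
\end{lemma}

\begin{proof}
Let $Z=x_1+\cdots+x_m-\delta m$. By Lemma~\ref{lem-compare} with
$f(z)=(z-\delta m-a+1)_+^3$, the expected number is at most
$d\,\E(Z-a+1)_+^3$. If the signs are instead independent with mean $\delta$,
the probability that $Z=z$ is multiplied by $e^{m\kappa(\delta)+\theta z}$,
and becomes a binomial point probability, which is $O(1/\sqrt m)$. Hence
$$ d\,\E(Z-a+1)_+^3\le O\Bigl(\frac{e^{r(\delta)-\theta(a-1)}}{\sqrt m}\Bigr)
\sum_ze^{-\theta(z-a+1)}(z-a+1)_+^3. $$
Here $z$ runs over an arithmetic progression of step $2$, so the sum is
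$O(1)$.
\end{proof}

\begin{lemma}
\label{lem-window}
An ensemble of bias $\delta\in[\delta_0/2,\delta_0]$ satisfies
$$ r(\delta)\ge\E S(\rho_x)+\tfrac12\ln m-\ln(r(\delta)+1)-O(1). $$
\end{lemma}

\begin{proof}
Write $r=r(\delta)$, and let $\eta=\theta/(r+1)$ and
$h(z)=\theta z-\eta|z|$. By Lemma~\ref{lem-basic},
$\E\tr\rho_xh(G_x-\delta m)\ge-2$. Group the eigenvalues of $G_x-\delta m$
into the intervals $[j,j+1)$, $j\in\mathbb Z$. Since $h$ is
$2\theta$-Lipschitz, Lemma~\ref{lem-count} gives
$$ \E\tr e^{h(G_x-\delta m)}\le O\Bigl(\frac{e^r}{\sqrt m}\Bigr)
\sum_{j\in\mathbb Z}e^{-\eta|j|}=O\Bigl(\frac{(r+1)e^r}{\sqrt m}\Bigr). $$
Now apply the Gibbs inequality with $B=h(G_x-\delta m)$, followed by Jensen's
inequality.
\end{proof}

\subsection{Two messages for the same string}

Two messages of bias $\beta$ with independent errors give answers of
correlation $\beta^2$. We show that, for short messages, the correlation
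cannot be much smaller. The reason is that two messages whose errors avoid
each other would together carry too much information. We detect this by
running Nayak's chain rule argument~\cite{na} conditioned on a noisy copy of
the input. The conclusion is similar in spirit to Talagrand's positivity
principle for spin glasses~\cite{ta}.

\begin{lemma}
\label{lem-positive}
Let $(\tau_x)$ be density matrices on $\mathbb C^d\otimes\mathbb C^d$ whose
two marginal ensembles both have bias $\beta\in(0,1)$. Let
$s=\E\tr\tau_x(A_i\otimes A_i)$. Then
$$ s_+\ge\beta^2-4\sqrt{r(\beta)/m}. $$
\end{lemma}

\begin{proof}
We may assume $s_+<\beta^2$. Put $\lambda=\sqrt{s_+}/\beta\in[0,1)$. Let $X$
be uniform, and let the registers $R=R_1R_2$ be in the state $\tau_X$. Obtain
$Y$ by multiplying the coordinates of $X$ by independent signs of mean
$\lambda$. The states of $R_1$ conditioned on the value of $Y$ form an
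ensemble of bias $\lambda\beta$, and so do those of $R_2$. As $X$ and $Y$ are
classical, subadditivity and Lemma~\ref{lem-basic} give
\begin{equation}
\label{eq-info-upper}
I(X:R\,|\,Y)\le S(R|Y)\le S(R_1|Y)+S(R_2|Y)\le2r(\lambda\beta).
\end{equation}

We next bound this information from below. For a given $i$, apply the $i$th
measurement to both registers, and let $Z_i\in\{-1,0,1\}$ be the average of
the two outcomes. The coordinates of $X$ are independent given $Y$. By strong
subadditivity and data processing,
\begin{equation}
\label{eq-chain}
I(X:R\,|\,Y)=S(X|Y)-S(X|YR)\ge\sum_i\bigl(S(X_i|Y_i)-S(X_i|Y_iZ_i)\bigr).
\end{equation}
Let $(X^*,Y^*,Z^*)=\xi\cdot(X_i,Y_i,Z_i)$, where the index $i$ and the sign
$\xi$ are chosen uniformly and independently. Then $S(X^*|Y^*)=S(X_j|Y_j)$ for
every $j$. Forgetting $i$ and $\xi$ can only increase a conditional entropy,
so the right side of~(\ref{eq-chain}) is at least $m\,I(X^*:Z^*\,|\,Y^*)$.

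The law of $(X^*,Z^*)$ is invariant under a joint change of sign. Also
$\E X^*Z^*=\beta$, and $w:=\Pr[Z^*\ne0]=(1+s)/2\ge\beta$. Thus $X^*$ is
uniform when $Z^*=0$, and otherwise has conditional mean $(\beta/w)Z^*$. The
variable $Y^*$ is $X^*$ times an independent sign of mean $\lambda$. Therefore
$$ I(X^*:Z^*\,|\,Y^*)=I(X^*:Z^*)-I(Y^*:Z^*)
=w\kappa(\beta/w)-w\kappa(\lambda\beta/w). $$
Combine this with~(\ref{eq-info-upper}) and subtract
$2m(\kappa(\beta)-\kappa(\lambda\beta))$ from both sides. We obtain
$$ \frac{2r(\beta)}m\ge\int_{\sqrt{s_+}}^{\beta}
\Bigl(\artanh\frac{2u}{1+s}-2\artanh u\Bigr)du. $$
Now $2\artanh u=\artanh\frac{2u}{1+u^2}$, and $\artanh$ has derivative at
least $1$. On the range of integration, the integrand is therefore at least
$$ \frac{2u}{1+s_+}-\frac{2u}{1+u^2}\ge\frac{u(u^2-s_+)}2. $$
Integrating gives $2r(\beta)/m\ge(\beta^2-s_+)^2/8$, as required.
\end{proof}

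For an ensemble of bias $\delta$, define
$$ V_{x,i}=A_i-\delta x_iI,\qquad
\varepsilon(\rho)=\E\tr(\rho_xV_{x,i}\rho_xV_{x,i}). $$
If $\rho_x$ has eigenvalues $p_a$ and eigenvectors $|a\rangle$, this trace is
$\sum_{a,b}p_ap_b|\langle a|V_{x,i}|b\rangle|^2$. So $\varepsilon(\rho)$
measures the size of $V_{x,i}$ on the eigenvectors of large weight.

\begin{lemma}
\label{lem-swap}
Let $\rho$ have bias $\delta\in[\delta_0/2,\delta_0]$ and spread $\sigma$, and
suppose that $r=r(\delta)\le2\ln m$. Then, for large $m$,
$$ \varepsilon(\rho)\le2\sigma+4\sqrt{(3r+2)/m}. $$
\end{lemma}

\begin{proof}
Let $F$ be the operator that swaps the two tensor factors, let
$\pi_x=\tr\rho_x^2$, and put
$$ \tau_x=(\rho_x\otimes\rho_x)\bigl((1+\pi_x)I-F\bigr). $$
The two factors commute and are positive semidefinite. The identity
$\tr F(B\otimes B')=\tr BB'$ shows that $\tr\tau_x=1$. So $\tau_x$ is a
density matrix, and both its marginals are $(1+\pi_x)\rho_x-\rho_x^2$.

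Let $\beta$ be the bias of these marginals, and write $D_x=G_x-\delta m$. Then
$$ m(\beta-\delta)=\E\tr(\pi_x\rho_x-\rho_x^2)D_x. $$
Both $\pi_x\rho_x$ and $\rho_x^2$ lie between $0$ and $\rho_x$, so their
traces against $D_x$ lie between $-\tr\rho_x(-D_x)_+$ and $\tr\rho_x(D_x)_+$.
By Lemma~\ref{lem-basic},
$$ m|\beta-\delta|\le\E\tr\rho_x|D_x|\le2(r+1)/\theta. $$
Convexity of $\kappa$ now gives
$r(\beta)\le r+\theta m(\delta-\beta)\le3r+2$. For large $m$ we have
$\beta\in(0,1)$ and $\beta^2>4\sqrt{(3r+2)/m}$. Lemma~\ref{lem-positive}
therefore shows that $s=\E\tr\tau_x(A_i\otimes A_i)$ is positive and at least
$\beta^2-4\sqrt{(3r+2)/m}$. Consequently
$$ \E\tr\tau_x(V_{x,i}\otimes V_{x,i})=s-2\delta\beta+\delta^2
\ge s-\beta^2\ge-4\sqrt{(3r+2)/m}. $$
By the definition of $\tau_x$, the left side also equals
$$ \E\,(1+\pi_x)(\tr\rho_xV_{x,i})^2-\varepsilon(\rho)
\;\le\;2\sigma-\varepsilon(\rho). $$
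Comparing the two bounds proves the lemma.
\end{proof}

\subsection{Entropy from a small amount of noise}

The operators $V_{x,i}$ and $V_{x^i,i}$ differ by $\pm2\delta I$, so their
compressions to one subspace cannot both be small. When $\varepsilon(\rho)$ is
small, the eigenvectors of large weight must therefore change when an input
sign is reversed, and averaging over neighbouring inputs must reduce their
weight. We measure this as in the usual semigroup proofs of entropy decay,
but with a function that ignores small eigenvalues.

For $M>1$ and $u\ge0$, let
$$ \varphi(u)=\int_0^u(\ln(Mz))_+\,dz. $$
This function is convex and continuously differentiable, and
\begin{equation}
\label{eq-phi}
u\ln(Mu)-u\le\varphi(u)\le u\ln M\qquad(0\le u\le1).
\end{equation}
For density matrices $\rho,\rho'$, put
$\mathcal E(\rho,\rho')=\tr(\rho-\rho')(\varphi'(\rho)-\varphi'(\rho'))$.

\begin{lemma}
\label{lem-pair}
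Let $\rho,\rho'$ be density matrices. Let $V,V'$ be Hermitian matrices of norm
at most $2$ with $V-V'=\pm2\delta I$, where $\delta>0$. Put
$\gamma=\tr(\rho V\rho V)+\tr(\rho'V'\rho'V')$. Then
$$ \mathcal E(\rho,\rho')\ge\frac{\delta^2}{24}\tr\varphi(\rho)
-\frac{M\ln^2M}{64}\,\gamma. $$
\end{lemma}

\begin{proof}
For $u\in[1/M,1]$, let $P=P_u$ project onto the eigenvectors of $\rho$ with
eigenvalue at least $u$. Let $Q=Q_u$ project onto those of $\rho'$ with
eigenvalue at least $\sqrt{u/M}$. Since $u\ge\sqrt{u/M}$,
$$ \norm{PVP}_2^2+\norm{QV'Q}_2^2\le M\gamma/u. $$
The identity $PV'P=PQV'QP+P(I-Q)V'P+PQV'(I-Q)P$ gives
$$ 2\delta\norm P_2\le\norm{PVP}_2+\norm{PV'P}_2
\le\norm{PVP}_2+\norm{QV'Q}_2+4\norm{P(I-Q)}_2. $$
Squaring and using the Cauchy--Schwarz inequality, we get
$4\delta^2\tr P\le3\bigl(M\gamma/u+16\tr P(I-Q)\bigr)$, that is,
$$ \tr P_u(I-Q_u)\ge\frac{\delta^2}{12}\tr P_u-\frac{M\gamma}{16u}. $$
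Multiply by $\ln(Mu)$ and integrate:
\begin{equation}
\label{eq-layers}
\int_{1/M}^1\tr\bigl(P_u(I-Q_u)\bigr)\ln(Mu)\,du
\ge\frac{\delta^2}{12}\tr\varphi(\rho)-\frac{M\ln^2M}{32}\,\gamma.
\end{equation}

It remains to bound the left side by $2\mathcal E(\rho,\rho')$. Write spectral
decompositions $\rho=\sum_ap_a|a\rangle\langle a|$ and
$\rho'=\sum_bq_b|b'\rangle\langle b'|$. Then
$$ \mathcal E(\rho,\rho')=\sum_{a,b}|\langle a|b'\rangle|^2
(p_a-q_b)\bigl(\varphi'(p_a)-\varphi'(q_b)\bigr), $$
and every term is nonnegative. The left side of~(\ref{eq-layers}) equals
$\sum_{a,b}|\langle a|b'\rangle|^2\int_{J_{ab}}\ln(Mu)\,du$, where
$$ J_{ab}=\{u\in[1/M,1]:u\le p_a,\ q_b<\sqrt{u/M}\}. $$
The set $J_{ab}$ is contained in $(q_b,p_a]$. For $u\in J_{ab}$ we have
$\varphi'(p_a)\ge\ln(Mu)$ and $\varphi'(q_b)\le\frac12\ln(Mu)$, and hence
$\ln(Mu)\le2(\varphi'(p_a)-\varphi'(q_b))$. The desired bound now follows term
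by term.
\end{proof}

\begin{lemma}
\label{lem-entropy}
Let $\rho$ have bias $\delta_0$ and spread $\sigma$, and suppose that
$r(\delta_0)\le\ln m$. Put $T=384\ln\ln m/(\delta_0^2m)$. Then
$$ \E S(\rho^T_x)\ge\ln\frac1{\sigma+m^{-1/2}}-3\ln\ln m-O(1). $$
\end{lemma}

\begin{proof}
Let $\delta_t=e^{-t}\delta_0$ be the bias of $\rho^t$. For $0\le t\le T$ and
large $m$, we have $\delta_t\ge\delta_0/2$ and
\begin{equation}
\label{eq-cost}
r(\delta_t)\le r(\delta_0)+mT\delta_0\artanh\delta_0
=r(\delta_0)+O(\ln\ln m)\le2\ln m.
\end{equation}
The spread of $\rho^t$ is at most $\sigma$. Lemma~\ref{lem-swap} thus gives
$\varepsilon(\rho^t)\le(\sigma+m^{-1/2})\ln m$ for large $m$. Choose
$$ M=\frac1{(\sigma+m^{-1/2})\ln^3m}. $$
We must show that $\E S(\rho_x^T)\ge\ln M-O(1)$, which is trivial if $M\le1$.
Otherwise $1<M\le m$, and so $M\ln^2M\cdot\varepsilon(\rho^t)\le1$.

Let $\Phi(t)=\E\tr\varphi(\rho^t_x)$. By~(\ref{eq-heat}) and the symmetry
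between $x$ and $x^i$,
$$ \Phi'(t)=\frac m2\,\E\tr\varphi'(\rho^t_x)(\rho^t_{x^i}-\rho^t_x)
=-\frac m4\,\E\,\mathcal E(\rho^t_x,\rho^t_{x^i}). $$
Apply Lemma~\ref{lem-pair} with $V=A_i-\delta_tx_iI$ and
$V'=A_i+\delta_tx_iI$. The average of $\gamma$ over $x$ and $i$ is
$2\varepsilon(\rho^t)$. Hence
$$ \Phi'(t)\le-\frac{m\delta_0^2}{384}\,\Phi(t)+\frac m{128}. $$
By~(\ref{eq-phi}) we have $\Phi(0)\le\ln M\le\ln m$, and therefore
$$ \Phi(T)\le\frac{\Phi(0)}{\ln m}+\frac3{\delta_0^2}=O(1). $$
The other half of~(\ref{eq-phi}) gives $\E S(\rho^T_x)\ge\ln M-1-\Phi(T)$.
\end{proof}

\subsection{Completing the proof}

Let $\rho$ be the ensemble provided by Lemma~\ref{lem-exact}, and let $\sigma$
be its spread. We claim that
\begin{equation}
\label{eq-final}
r(\delta_0)\ge\frac12\ln m+\ln\frac1{\sigma+m^{-1/2}}-O(\ln\ln m).
\end{equation}
This is immediate if $r(\delta_0)>\ln m$. Otherwise, apply
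Lemma~\ref{lem-window} to $\rho^T$ and bound its entropy by
Lemma~\ref{lem-entropy}. Since $r(\delta_T)\le2\ln m$, this
proves~(\ref{eq-final}) with $r(\delta_T)$ on the left. By~(\ref{eq-cost}),
passing to $r(\delta_0)$ costs a further $O(\ln\ln m)$.

Dividing~(\ref{eq-final}) by $\ln2$ gives Theorem~\ref{thm-main} when
$\sigma=0$, and the lower bound of Theorem~\ref{thm-tradeoff} when
$\sigma\le4v$. \qed

\section{The lower bound for covering encodings}

In a covering encoding, all messages sent on $x$ or on its neighbours are
close to $x$. A rank argument shows that there must be nearly $m$ of them.
Together with Lemma~\ref{lem-upper-worst}, the next lemma proves
Theorem~\ref{thm-classical}.

\begin{lemma}
A classical $\enc{m}{n}{p}$ covering encoding has
$r(\delta_0)\ge\frac32\ln m-\ln\ln m-O(1)$.
\end{lemma}

\begin{proof}
Write $\delta=\delta_0$ and $r=r(\delta_0)$; by Nayak's bound, $r\ge0$. For a
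message $c$, let $a_c=((A_1)_{cc},\ldots,(A_m)_{cc})$. The eigenvalues of
$G_x$ are the numbers $\langle a_c,x\rangle$. The covering condition says that
$\langle a_c,x\rangle\ge\delta m$ whenever $c$ may be sent on input $x$.

Let $y(x)=\delta x+g(x)$ be the mean of $a_c$ on input $x$. The success
guarantee implies $0\le x_ig_i(x)\le1$, so
$$ \norm{g(x)}_2^2\le\sum_ix_ig_i(x)\le(\lambda_{\max}(G_x)-\delta m)_+. $$
By~(\ref{eq-top}), $\E\norm{g(x)}_2^2=O(r+1)$.

Let $B_x$ be the $m\times m$ matrix whose $i$th row is $x_i(y(x)-y(x^i))$. Its
diagonal entries are at least $2\delta$. Its $i$th row is $2\delta$ times the
$i$th unit vector plus $x_i(g(x)-g(x^i))$, so
$\E\norm{B_x}_2^2=O(m(r+1))$. From
$2\delta m\le\tr B_x\le\sqrt{\rank B_x}\,\norm{B_x}_2$ and the
Cauchy--Schwarz inequality, we get
$$ \E\rank B_x=\Omega\bigl(m/(r+1)\bigr). $$

On the other hand, each row is a linear combination of vectors $a_c$ with $c$
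sent on $x$ or on some $x^i$. All these vectors satisfy
$\langle a_c,x\rangle\ge\delta m-2$. By Lemma~\ref{lem-count},
$\E\rank B_x=O(e^r/\sqrt m)$. Thus $(r+1)e^r=\Omega(m^{3/2})$, which implies
the lemma.
\end{proof}

\section{A gap between private and shared randomness}

We now prove Corollary~\ref{cor-shared}. For the upper bound, take the
encoding of Lemma~\ref{lem-upper-var} with $v=1$, and symmetrize it as
in~\cite{antv,almo}. The parties share a uniform mask and a uniform
permutation of the positions. The sender encodes the masked and permuted
string, and the receiver queries the corresponding position and removes the
mask. For every original $x$ and $i$, the string encoded and the position
queried are independent and uniform. The success probability is therefore the
mean success probability of the encoding, which is at least $p$.

For the lower bound, regard the message together with the receiver's copy of
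the random bits, or his halves of the EPR pairs, as a single state on $n+\ell$
qubits. These states form an $\enc{m}{n+\ell}{p}$ encoding, to which
Theorem~\ref{thm-main} applies. \qed

\subsection{Some remarks}

We conjecture that the coefficient $3/2$ is optimal for all classical and
quantum $\enc{m}{n}{p}$ encodings. Our proof stops at $1$ because of the error
term of order $m^{-1/2}$, up to a logarithmic factor, in
Lemma~\ref{lem-swap}. This is also the order of the fluctuations in the
normalized overlap of two random error patterns, which suggests that a proof
of the conjecture will have to consider more than two messages at once.

Our arguments use that $p$ is fixed and that the measurements do not depend on
the input. They do not cover $p$ tending to $1/2$ or to $1$, or the serial
encodings that~\cite{antv} uses to bound the size of quantum automata.

\begin{thebibliography}{99}

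\bibitem{as} E. Akbas and S. Sra. A proof of the Matrix Spencer conjecture.
arXiv:2608.28816, 2026.

\bibitem{almo} A. Ambainis, D. Leung, L. Man\v{c}inska and M. Ozols. Quantum
random access codes with shared randomness. arXiv:0810.2937, 2008.

\bibitem{antv} A. Ambainis, A. Nayak, A. Ta-Shma and U. Vazirani. Dense
quantum coding and a lower bound for 1-way quantum automata. In {\em Proc.\
STOC}, 1999.

\bibitem{bh} R. Bhatia. {\em Matrix Analysis}. Springer, 1997.

\bibitem{behw} A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth.
Learnability and the Vapnik--Chervonenkis dimension. {\em J. ACM} 36, 1989.

\bibitem{hoe} W. Hoeffding. Probability inequalities for sums of bounded
random variables. {\em J. Amer.\ Statist.\ Assoc.} 58, 1963.

\bibitem{ho} A. S. Holevo. Bounds for the quantity of information transmitted
by a quantum communication channel. {\em Problems of Information
Transmission} 9, 1973.

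\bibitem{hrs} S. B. Hopkins, P. Raghavendra and A. Shetty. Matrix discrepancy
from quantum communication. arXiv:2110.10099, 2021.

\bibitem{ka} T. Kathuria. A walk from free probability to matrix discrepancy
I: Matrix Spencer. arXiv:2609.18914, 2026.

\bibitem{ko} R. Kondo, Y. Sato, H. Yano, Y. Maeda, K. Ito and N. Yamamoto.
Random access codes: explicit constructions, optimality, and
classical-quantum gaps. arXiv:2604.21274, 2026.

\bibitem{kv} V. Kostina and S. Verd\'u. Fixed-length lossy compression in the
finite blocklength regime. {\em IEEE Trans.\ Inform.\ Theory} 58, 2012.

\bibitem{li} K. Liu. Readout locality and storage thresholds for the
square-root bound in quantum random access codes. arXiv:2607.15617, 2026.

\bibitem{ma} L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell and J. A. Tropp.
Matrix concentration inequalities via the method of exchangeable pairs.
{\em Ann.\ Probab.} 42, 2014.

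\bibitem{ms} L. Man\v{c}inska and S. A. L. Storgaard. The geometry of Bloch
space in the context of quantum random access codes. arXiv:2106.00155, 2021.

\bibitem{na} A. Nayak. Optimal lower bounds for quantum automata and random
access codes. In {\em Proc.\ FOCS}, 1999.

\bibitem{pi} I. Pinelis. Extremal probabilistic problems and Hotelling's $T^2$
test under a symmetry condition. {\em Ann.\ Statist.} 22, 1994.

\bibitem{ta} M. Talagrand. {\em Spin Glasses: A Challenge for
Mathematicians}. Springer, 2003.

\bibitem{tj} S. Tan and S. A. Jafar. Optimal average success probabilities of
binary $(n,n-1)$ and $(n,n-2)$ quantum random access codes.
arXiv:2607.10414, 2026.

\bibitem{zyw} Z. Zhang, E.-H. Yang and V. K. Wei. The redundancy of source
coding with a fidelity criterion, part one: known statistics. {\em IEEE
Trans.\ Inform.\ Theory} 43, 1997.

\end{thebibliography}

\end{document}
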